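# On the Data Complexity of Rational Closure in $\mathcal{ALC}$ with Typicality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study instance checking under the minimal canonical model semantics that Giordano, Gliozzi, Olivetti and Pozzato gave to the rational closure of an ABox. They proved the problem ExpTime-complete. We refine this bound to a classification, TBox by TBox, of the complexity in the size of the data. The typicality operator is assumed to occur only in the TBox.

We first fix a TBox and a finite vocabulary of concepts, and admit ABoxes with Boolean assertions over that vocabulary and with anonymous individuals. We show that the hardest instance query is then complete for coNP, for $\Theta_2^p$ or for $\Pi_2^p$, according to a decidable criterion. Without anonymous individuals, the worst case over all vocabularies is coNP-complete or $\Pi_2^p$-complete. Finally, we show that for single queries over atomic ABoxes every nontrivial problem in $\Pi_2^p$ occurs, up to polynomial-time equivalence.

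## 1 Introduction

Nonmonotonic Description Logics (DLs) let an ontology state rules that have exceptions. One may say that employees normally work on site, while field engineers normally do not. An employee recorded in the data is then presumed to work on site until something more specific is known. Among the proposals for such reasoning, the rational closure of Lehmann and Magidor [3] has received particular attention [1, 2, 4, 5, 6, 8].

Giordano, Gliozzi, Olivetti and Pozzato [1] define it for $\mathcal{ALC}$ with a typicality operator $\mathbf T$. Their semantics makes the named individuals as typical as possible. Individuals related by roles may compete for typicality, so one reasons skeptically over all minimal assignments of ranks. Their main result on the ABox is a sound and complete ExpTime procedure for this inference.

That bound is attained by classical $\mathcal{ALC}$ already, so it does not show what minimization costs. The cost becomes visible when the TBox is fixed and only the data grow. In classical $\mathcal{ALC}$, each fixed instance query is in P or coNP-complete [10, 11, 12, 13]. For rational closure, the data complexity results we know concern DL-Lite [8] and a restricted formalism with closed predicates [9].

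In this paper we treat arbitrary satisfiable $\mathcal{ALC}$ TBoxes with $\mathbf T$-inclusions, and $\mathbf T$-free assertions and queries. We prove three results.

1. **A trichotomy (Theorem 4.2).** Fix a TBox and a finite vocabulary. Let ABoxes contain Boolean assertions over the vocabulary, as well as anonymous individuals, whose rank is not minimized. Then the hardest instance query is coNP-complete, $\Theta_2^p$-complete or $\Pi_2^p$-complete. The case can be computed, and all three complexities occur.
2. **A dichotomy without anonymous individuals (Theorem 4.8).** If some $\mathbf T$-inclusion can have an exception, a suitable vocabulary gives $\Pi_2^p$-completeness. Otherwise every vocabulary gives coNP-completeness.
3. **Universality for atomic ABoxes (Theorem 5.1).** Every nontrivial language in $\Pi_2^p$ is polynomial-time equivalent to instance checking for one TBox and one query. Hence the classical dichotomy fails for rational closure unless P = NP.

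Here $\Theta_2^p$ is polynomial time with logarithmically many NP queries or, equivalently, with one round of parallel NP queries [17]. All reductions are polynomial-time many-one reductions.

## 2 The Logic and its Minimal Model Semantics

We recall the setting of [1, 2]. *Concepts* are built from $\top$ and concept names by $\neg$, $\sqcap$ and $\exists r$. The other constructors are abbreviations. Concepts never contain $\mathbf T$.

**Definition 2.1 (Knowledge base).** A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq E$ and $\mathbf T(C)\sqsubseteq E$. An ABox $\mathcal A$ is a finite set of assertions $C(x)$ and $r(x,y)$ about *named* or *anonymous* individuals. It is *ordinary* if all its individuals are named. It is *atomic* if, moreover, every asserted concept is a concept name.

The ABoxes of [1] have only named individuals. Anonymous individuals are existential variables, like the blank nodes of RDF.

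A *model* of $K=(\mathcal T,\mathcal A)$ is a finite interpretation with a rank function $k:\Delta\to\mathbb N$ that satisfies all inclusions and assertions. Here $\mathbf T(C)$ denotes the instances of $C$ of least rank, and distinct named individuals denote distinct elements. We always assume that $\mathcal T$ has a model. A disjoint union of models of $\mathcal T$ is a model of $\mathcal T$, because an instance of $C$ of least rank in the union has least rank in its own part.

**Definition 2.2 (Vocabulary and types).** A *vocabulary* is a finite set $\Sigma$ of concepts that contains those of $\mathcal T$ and is closed under subconcepts. A *$\Sigma$-ABox* asserts only Boolean combinations of members of $\Sigma$, and may use any roles. The *type* $\mathit{tp}(\delta)$ of an element $\delta$ is the set of members of $\Sigma$ it satisfies. We write $D$ for the set of types realized in models of $\mathcal T$.

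By disjoint unions, $D$ is also the set of types consistent with any satisfiable $(\mathcal T,\mathcal A)$.

**Definition 2.3 (Minimal entailment).** Let $\mathcal A$ be a $\Sigma$-ABox. A model is *canonical* if it realizes every type in $D$. It is *rank-minimal* if no other rank function $k'\le k$ on the same interpretation gives a model. A canonical rank-minimal model of $K$ is *preferred* if no other such model gives every named individual of $\mathcal A$ a rank at most as large, and one of them a smaller rank. We write $K\models_{min}Q(o)$ if $Q(o)$ holds in all preferred models.

In [1], $\Sigma$ is generated by $K$ and the query. Theorem 3.3 shows that this choice does not matter.

**Definition 2.4 (Data complexity).** $\mathrm{Ent}(\mathcal T,\Sigma,Q)$ is the problem of deciding $(\mathcal T,\mathcal A)\models_{min}Q(o)$, given a $\Sigma$-ABox $\mathcal A$ and a named individual $o$ of $\mathcal A$. The pair $(\mathcal T,\Sigma)$ is *complete* for a class if this problem belongs to the class for every concept $Q$, and is hard for it for some $Q$.

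## 3 A Reconstruction of Minimal Entailment by Types

In this section we turn minimal entailment into a question on constraint networks. We combine the ranking of [1, 3] with the type construction of [10, 11].

A type $t$ *violates* $\mathbf T(C)\sqsubseteq E$ if $C\in t$ and $E\notin t$. Put $D_{-1}=\emptyset$. Let $D_i$ contain those $t\in D$ such that, for every inclusion $\mathbf T(C)\sqsubseteq E$ of $\mathcal T$ violated by $t$, some type in $D_{i-1}$ contains $C$. These sets increase with $i$. Let $\rho(t)$ be the least $i$ with $t\in D_i$.

**Proposition 3.1.**

1. In every model of $\mathcal T$ we have $\rho(\mathit{tp}(\delta))\le k(\delta)$. In particular, $\rho$ is defined on all of $D$.
2. A finite interpretation whose set of types is exactly $D$ is a model of $\mathcal T$ under $k=\rho\circ\mathit{tp}$. This is its only rank-minimal ranking.
3. If $\Sigma\subseteq\Sigma'$, a $\Sigma'$-type $t'$ has the same rank as $t'\cap\Sigma$.

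**Proof.** (1) Use induction on $k(\delta)$. If $\mathit{tp}(\delta)$ violates $\mathbf T(C)\sqsubseteq E$, then some instance of $C$ has smaller rank, and its type lies in $D_{k(\delta)-1}$.

(2) All types in $D$ respect the strict inclusions. If $\mathit{tp}(\delta)$ violates $\mathbf T(C)\sqsubseteq E$, a realized type of smaller rank contains $C$, so $\delta$ is not a typical $C$. Minimality and uniqueness follow from (1).

(3) Restriction maps the $\Sigma'$-types onto $D$ and does not change which concepts of $\mathcal T$ a type contains. The claim follows by induction on $i$. ■

For a role $r$, let
$$R_r=\{(t,t')\in D^2 : C\in t' \text{ implies } \exists r.C\in t, \text{ for all } \exists r.C\in\Sigma\}.$$
The *list* of an individual $x$ is the set of types that satisfy all concept assertions on $x$. Every $U\subseteq D$ is defined by a Boolean combination $C_U$ of members of $\Sigma$, so every list can be asserted.

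A *solution* of $\mathcal A$ is a map $h$ that gives each individual a type from its list, with $(h(x),h(y))\in R_r$ whenever $r(x,y)\in\mathcal A$. We write $g\le h$ if $\rho(g(x))\le\rho(h(x))$ for all named $x$, and $g<h$ if one of these inequalities is also strict. A solution $h$ is *minimal* if there is no solution $g<h$.

**Proposition 3.2.** The types of the individuals in a model of $K$ form a solution. Conversely, every solution arises from a canonical rank-minimal model of $K$ in which all individuals denote distinct elements and roles outside $\Sigma$ have only the asserted edges.

**Proof.** The first claim is immediate. For the second, take a model of $\mathcal T$ that realizes all of $D$, and empty the roles outside $\Sigma$. For each individual $x$, choose an element of type $h(x)$ and add a copy of it, with the same concept names and the same successors. Interpret $x$ by the copy, and add the asserted edges.

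Old elements keep their types. By induction on $C\in\Sigma$, the element $x$ satisfies $C$ iff $C\in h(x)$: the definition of $R_r$ ensures that asserted edges make no further $\exists r.C$ true. Now apply Proposition 3.1(2). ■

**Theorem 3.3 (Soundness and completeness).** Let $\Sigma'\supseteq\Sigma$ be a vocabulary containing $Q$. Then $K\not\models_{min}Q(o)$ iff $\mathcal A$ has a solution $h'$ over $\Sigma'$ with $Q\notin h'(o)$ whose restriction $h(x)=h'(x)\cap\Sigma$ is a minimal solution over $\Sigma$. Moreover, $\models_{min}$ does not depend on the vocabulary.

**Proof.** By Propositions 3.1 and 3.2, a canonical rank-minimal model of $K$ is preferred iff its solution is minimal. So the $\Sigma'$-types in a preferred countermodel give $h'$. Conversely, the model that Proposition 3.2 provides for $h'$ is canonical and rank-minimal for $\Sigma$ too, and its solution is $h$.

Every solution over $\Sigma$ comes from a model, and therefore extends to a solution over $\Sigma'$ with the same ranks. Thus $h$ is minimal iff $h'$ is. Two vocabularies can now be compared through a common extension. ■

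It follows that $\mathrm{Ent}(\mathcal T,\Sigma,Q)$ is always in $\Pi_2^p$. It is in coNP if minimality of solutions over $\Sigma$ can be tested in polynomial time. Since $D$ is computable in exponential time [1, 2], enumerating the solutions also recovers the ExpTime bound of [1].

The next lemma adapts an idea of Schaerf [18]. A *side condition* is a 3-CNF whose atoms are propositional variables or statements "$h(x)\in U$", with $U\subseteq D$.

**Lemma 3.4.** For some concept $Q$, the following problem reduces to the complement of $\mathrm{Ent}(\mathcal T,\Sigma,Q)$: given $\mathcal A$ and a side condition, do some minimal solution and some truth assignment satisfy the condition? The reduction adds no anonymous individuals.

**Proof.** Take a new concept name $X$, and let $\Lambda=\{X,\neg X\}\cup\{C_U:U\subseteq D\}$. With new roles $c$ and $r_{i,\lambda}$, put
$$Q=\exists c.(Q_1\sqcap Q_2\sqcap Q_3),\qquad Q_i=\bigsqcup_{\lambda\in\Lambda}\exists r_{i,\lambda}.\neg\lambda .$$
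Roles outside $\Sigma$ do not constrain solutions, so we may assume that $\mathcal A$ does not use the new roles.

Add a named individual $o$, one for each clause, and one for each propositional variable. Every literal can then be read as $\lambda(x)$ with $\lambda\in\Lambda$. Assert $\top(o)$, and $c(o,\gamma)$ for each clause $\gamma$. Assert $r_{i,\lambda}(\gamma,x)$ if the $i$-th literal of $\gamma$ is $\lambda(x)$. The minimal solutions of the new ABox restrict exactly to those of $\mathcal A$.

In any model, a false clause makes $Q(o)$ true. Conversely, suppose a minimal solution and an assignment satisfy all clauses. Take the model of Proposition 3.2 and interpret $X$ according to the assignment. This model is preferred and falsifies $Q(o)$. ■

In particular, every $(\mathcal T,\Sigma)$ has a coNP-hard query, even on ordinary ABoxes.

## 4 A Trichotomy for Rational Closure Over the ABox

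In this section we fix $(\mathcal T,\Sigma)$. A *polymorphism* is an operation $f:D^n\to D$ that preserves every $R_r$ and always returns one of its arguments. Applied pointwise to solutions, it yields a solution.

**Definition 4.1.** Let $a\ne b$ be types.

- The pair $(a,b)$ is *hard* if every polymorphism restricts to a projection on $\{a,b\}$.
- The pair $(a,b)$ is *free* if some binary polymorphism $f$ satisfies $f(a,b)=b$, and $\rho(f(p,q))\le\rho(p)$ for all $p,q\in D$.
- For $\rho(e)<\rho(d)$, let $F_{d,e}$ be the set of polymorphisms of arity at least 2 with $f(d,e,\dots,e)=e$. A tuple of types $(d,e,s,a,b)$ with $\rho(e)<\rho(d)$ is a *trigger* if, for every $f\in F_{d,e}$, the operation $f(s,\cdot,\dots,\cdot)$ restricts to a projection on $\{a,b\}$.

Hard pairs are Bulatov's criterion for NP-hardness of constraint problems with lists [14]. The other two notions describe how that hardness interacts with ranks. Along a free pair, a solution can be moved towards another one without raising any rank. A trigger says that lowering a rank may require solving a hard problem.

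**Theorem 4.2 (Trichotomy).** Over $\Sigma$-ABoxes with anonymous individuals allowed, $(\mathcal T,\Sigma)$ is

1. $\Pi_2^p$-complete, if some hard pair is not free;
2. $\Theta_2^p$-complete, if all hard pairs are free and there is a trigger;
3. coNP-complete, if all hard pairs are free and there is no trigger.

Which condition holds is decidable from $\mathcal T$ and $\Sigma$.

The proof uses two known facts.

**Fact A** [15]. For $t_1,\dots,t_n\in D^m$, the relation
$$\langle t_1,\dots,t_n\rangle=\{f(t_1,\dots,t_n): f\text{ an $n$-ary polymorphism}\}$$
is definable from the $R_r$, unary relations and equality, using conjunction and existential quantification.

We may therefore use any fixed finite set of such relations as constraints in an ABox. Quantified variables become new anonymous individuals. Individuals required to be equal are merged, and the result is named if one of them was. Neither step changes the order between solutions.

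Call an algebra *tame* if none of its subalgebras maps homomorphically onto a two-element algebra whose operations are all projections.

**Fact B** (Bulatov [12], Zhuk [13]). If a finite idempotent algebra is tame, the constraint satisfaction problem over any finite set of its invariant relations is in P.

We need the usual many-sorted form of this fact.

**Lemma 4.3.** Let $\mathbf A_1,\dots,\mathbf A_m$ be finite, idempotent, tame algebras of one signature. Consider networks in which each variable ranges over some $\mathbf A_i$, and all constraints are unary or binary invariant relations. Their solvability is in P.

**Proof.** The product $\mathbf A_1\times\mathbf A_2$ is tame. Indeed, suppose that $\theta$ maps a subalgebra $B$ of it onto a two-element algebra of projections. By idempotence, each fibre $\{y:(x,y)\in B\}$ is closed in $\mathbf A_2$. Since $\mathbf A_2$ is tame, $\theta$ is constant on each fibre. So $\theta$ factors through a subalgebra of $\mathbf A_1$, a contradiction.

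By induction, $\prod_i\mathbf A_i$ is tame. Let all variables range over this product, let the constraints read the appropriate coordinates, and apply Fact B. ■

### 4.1 The boundary of $\Pi_2^p$-hardness

**Lemma 4.4.** If a hard pair $(a,b)$ is not free, then some query is $\Pi_2^p$-hard.

**Proof.** We first find $p,q$ with $\rho(p)<\rho(q)$ such that every binary polymorphism with $f(a,b)=b$ has $f(p,q)=q$. Suppose there are none. List the pairs $(p_i,q_i)$, $1\le i\le m$, with $\rho(p_i)<\rho(q_i)$. Choose polymorphisms $f_i$ with $f_i(a,b)=b$ and $f_i(p_i,q_i)=p_i$, and put
$$f(x,y)=f_1(x,f_2(x,\dots f_m(x,y)\dots)),$$
with $f(x,y)=y$ if $m=0$. Then $f(a,b)=b$. On $(p_i,q_i)$, the intermediate value is $p_i$ once $f_i$ has been applied, and it stays $p_i$. Hence $f$ shows that $(a,b)$ is free, a contradiction.

Thus $S=\langle(a,p),(b,q)\rangle\subseteq\{a,b\}\times\{p,q\}$ contains $(a,p)$ and $(b,q)$, but not $(b,p)$. Read $a$ as 0 and $b$ as 1. Since the pair is hard, every nonempty Boolean relation generates only itself, and is available by Fact A.

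We now follow the idea of Eiter and Gottlob's reduction for circumscription [19]. Given $\Phi=\exists\bar y\,\forall\bar z\,\varphi$, express
$$\bigwedge_i(y_i'\leftrightarrow\neg y_i)\ \wedge\ (w\vee\neg\varphi(\bar y,\bar z)) \tag{1}$$
by Boolean constraints on anonymous individuals, with auxiliary individuals for the gates of $\varphi$. Call $w$, the $y_i$ and the $y_i'$ *designated*. For each designated $x$, add a named individual $\hat x$ and the constraint $S(x,\hat x)$.

Call a solution *tight* if $\hat x$ has value $p$ whenever $x$ has value 0. Every assignment satisfying (1) extends to a tight solution. A solution that is not tight lies strictly above a tight one. Tight solutions are ordered as their designated bits are, so comparable ones agree on $\bar y$.

A tight solution with $w=1$ is therefore minimal iff no $\bar z$ falsifies $\varphi$ for its $\bar y$. So $C_{\{p\}}(\hat w)$ is entailed iff $\Phi$ is false. ■

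**Lemma 4.5.** If all hard pairs are free, then every query is in $\Theta_2^p$.

**Proof.** Call a nonempty set $U\subseteq D$ *easy* if it contains no hard pair. The polymorphisms turn an easy set into an idempotent algebra. This algebra is tame: two elements with different images in a two-element algebra of projections would form a hard pair. By Lemma 4.3, solvability is in P when all lists are easy or empty.

Given $\mathcal A$, let $P_x$ be the set of values that $x$ takes in solutions, and suppose that a solution exists. A *contraction* is a family of maps $\phi_x:P_x\to P_x$ such that

- $\rho(\phi_x(p))\le\rho(p)$ for all $x$ and all $p\in P_x$;
- if $r(x,y)\in\mathcal A$ and $(p,q)\in R_r\cap(P_x\times P_y)$, then $(\phi_x(p),\phi_y(q))\in R_r$.

Contractions include the identity and are closed under composition. A contraction sends every solution $g$ to a solution $\phi g\le g$.

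*Some contraction has only easy images.* Choose $\phi$ with $\sum_x|\phi_x(P_x)|$ least, and suppose that $\phi_x(P_x)$ contains a hard pair $(a,b)$. Let $f$ witness that this pair is free. Since $b\in P_x$, some solution $g$ has $g(x)=b$. Put $\psi_y(p)=f(p,g(y))$ for all $y$ and $p\in P_y$. This value lies in $\{p,g(y)\}\subseteq P_y$, and its rank is at most $\rho(p)$. As $g$ is a solution and $f$ preserves each $R_r$, the family $\psi$ is a contraction. But $\psi_x(a)=b=\psi_x(b)$, so $\psi\circ\phi$ has a smaller total image, a contradiction.

*Given any contraction $\phi$ with easy images, minimality can be tested in polynomial time.* If $g<h$, then $\phi g<h$. So $h$ fails to be minimal iff, for some named $v$, there is a solution within the images of $\phi$ that is $\le h$ and has smaller rank at $v$. These requirements only shrink easy lists.

The algorithm first finds $N=\sum_x|P_x|$ by binary search with an NP oracle. If $N=0$, there is no model and the query is entailed. Otherwise one more NP query decides non-entailment. It guesses $N$ distinct pairs $(x,p)$ with witnessing solutions, which determines all the $P_x$. It then guesses a contraction with easy images and a map $h'$, and verifies the conditions of Theorem 3.3 in polynomial time. ■

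### 4.2 The boundary of coNP

**Lemma 4.6.** If there is a trigger $(d,e,s,a,b)$, then some query is $\Theta_2^p$-hard.

**Proof.** For a nonempty $B=\{t_1,\dots,t_n\}\subseteq\{a,b\}^3$, let
$$B^+=\langle(d,s,s,s),(e,t_1),\dots,(e,t_n)\rangle .$$
Every tuple of $B^+$ begins with $d$ or $e$. A tuple that begins with $e$ is produced by a member of $F_{d,e}$, so it is one of the $(e,t_i)$.

Given a 3-CNF $\varphi$, take a named individual $v$ with list $\{d,e\}$ and an anonymous individual for each variable. For a clause on $x,y,z$ whose satisfying triples form $B$, impose $B^+(v,x,y,z)$. There is always a solution with $v=d$, in which all variables have value $s$. There is one with $v=e$ iff $\varphi$ is satisfiable. Since $\rho(e)<\rho(d)$, a minimal solution has $v=e$ iff $\varphi$ is satisfiable.

For a language in $\Theta_2^p$, we can compute from the input some 3-CNFs $\varphi_1,\dots,\varphi_m$ and a circuit that decides membership from their satisfiability. Take the disjoint union of their ABoxes. In each minimal solution, the statements $h(v_i)\in\{e\}$ give the correct oracle answers. Apply Lemma 3.4 to the side condition, with gate variables, saying that the circuit rejects these answers. ■

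**Lemma 4.7.** If there is no trigger, then minimality of solutions can be tested in polynomial time.

**Proof.** Fix $d,e$ with $\rho(e)<\rho(d)$. For $s\in D$, put
$$V_s=\{p\in D: f(s,p,\dots,p)=p\text{ for all }f\in F_{d,e}\}.$$
Then $s\in V_s$. Every set containing $s$ is closed under the operations $f(s,\cdot,\dots,\cdot)$ with $f\in F_{d,e}$. So these operations make $V_s$ an idempotent algebra $\mathbf V_s$ of signature $F_{d,e}$.

This algebra is tame. Otherwise, let $\theta$ map a subalgebra $B$ onto a two-element algebra of projections. Choose $a,b\in B$ with $\theta(a)\neq\theta(b)$, taking $a=s$ if $s\in B$. On arguments from $\{a,b\}$, the operations take values in $B\cap\{s,a,b\}=\{a,b\}$. As $\theta$ is injective on this set, they restrict to projections. Thus $(d,e,s,a,b)$ is a trigger, a contradiction.

Let $h$ be a solution. It suffices to decide, for each named $v$ and each $e$ of smaller rank than $d=h(v)$, whether some solution $g\le h$ has $g(v)=e$. If one exists, choose $g$ to differ from $h$ on as few individuals as possible. For $f\in F_{d,e}$, the map $f(h,g,\dots,g)$ is another such solution, and its value at each $x$ is $h(x)$ or $g(x)$. It must therefore equal $g$. Hence $g(x)\in V_{h(x)}$ for all $x$.

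We may thus let each $x$ range over $\mathbf V_{h(x)}$, and all remaining constraints are invariant:

- The list of $x$, cut down by the rank bound if $x$ is named, contains $h(x)$.
- The singleton $\{e\}\subseteq V_d$ is closed by idempotence.
- For $r(x,y)\in\mathcal A$, the relation $R_r\cap(V_{h(x)}\times V_{h(y)})$ is invariant because $(h(x),h(y))\in R_r$.

Lemma 4.3 applies. ■

**Proof of Theorem 4.2.** Case 1 follows from Theorem 3.3 and Lemma 4.4. Case 2 follows from Lemmas 4.5 and 4.6. Case 3 follows from Theorem 3.3 and Lemmas 4.7 and 3.4.

For decidability, $D$, $\rho$ and the $R_r$ are computable, and freeness concerns only binary operations. By Post's classification [16], an idempotent clone on two elements that contains a non-projection contains a ternary one. So hardness of a pair can be tested at arity 3.

Triggers can be tested at arity 4. Suppose that the defining condition holds there. By identifying arguments other than the first, and adding dummy ones, we see that every $f(s,\cdot,\dots,\cdot)$ with $f\in F_{d,e}$ preserves $\{a,b\}$ and is idempotent on it. These restrictions form a clone, since $F_{d,e}$ contains all projections except the first and is closed under
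$$f(x_0,g_1(x_0,\bar x),\dots,g_n(x_0,\bar x)).$$
Post's result applies again. ■

### 4.3 Ordinary ABoxes

If the vocabulary may be enlarged, anonymous individuals are not needed, and the middle case disappears.

**Theorem 4.8 (Ordinary ABoxes).** Restrict the input to ordinary ABoxes. If no type violates a $\mathbf T$-inclusion of $\mathcal T$, then $(\mathcal T,\Sigma)$ is coNP-complete for every $\Sigma$. Otherwise it is $\Pi_2^p$-complete for some $\Sigma$.

**Proof.** In the first case $\rho=0$, so all solutions are minimal. Apply Theorem 3.3 and Lemma 3.4.

In the second case, let $C_0$ and $C_1$ define types, over the least vocabulary, of rank 0 and of positive rank. Take a new concept name $X$ and new roles $r_1,r_2,r_3$. Write (1) as a 3-CNF with gate variables, and take a named individual for each variable and each clause.

Assert $(X\sqcap C_1)\sqcup(\neg X\sqcap C_0)$ of the designated variables, and $C_0$ of all other individuals. For a clause $\gamma$ on $x_1,x_2,x_3$, assert $r_i(\gamma,x_i)$ and $(\bigsqcup_i\forall r_i.\lambda_i)(\gamma)$. Here $\lambda_i$ is $X$ or $\neg X$, according to the sign of the literal. One fixed vocabulary covers all these assertions.

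The new symbols can be interpreted freely. So the models induce, through $X$, exactly the satisfying assignments, and their solutions are ordered by the designated bits. As in Lemma 4.4, $\neg X(w)$ is entailed iff $\Phi$ is false. ■

**Example 4.9.** Consider the penguin TBox $\{\mathbf T(B)\sqsubseteq F,\ \mathbf T(P)\sqsubseteq\neg F,\ P\sqsubseteq B\}$. Its least vocabulary has no roles, so every operation that returns one of its arguments is a polymorphism. There is no hard pair and no trigger, and we obtain coNP-completeness. By Theorem 4.8, a larger vocabulary gives $\Pi_2^p$-completeness.

**Example 4.10.** Take the least vocabulary of the following TBox, where $i=1,2,3$:
$$\mathbf T(\top)\sqsubseteq\neg E,\quad E\sqsubseteq\forall r.E,\quad \neg E\sqsubseteq\forall r.\neg E,\quad \neg E\sqsubseteq A_1\sqcup A_2\sqcup A_3,\quad A_i\sqsubseteq\forall r.\neg A_i .$$
A type has rank 1 if it contains $E$, and rank 0 otherwise. Thus $R_r$ relates only types of equal rank. The operation $f(p,q)$ that returns $q$ if $\rho(q)\le\rho(p)$, and $p$ otherwise, is then a polymorphism. It shows that pairs of equal rank are free and that the other pairs are not hard. By Lemma 4.5, all queries are in $\Theta_2^p$.

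Now read a connected graph as an ABox over $r$. Its minimal solutions avoid $E$ iff the graph is 3-colourable. The last step of Lemma 4.6 then gives $\Theta_2^p$-hardness, even on ordinary ABoxes.

## 5 Rational Closure Over Atomic ABoxes

In this section we fix a single query and admit only atomic ABoxes. They may use any concept and role names, including those of the TBox.

**Theorem 5.1 (Universality).** Let $\mathcal L\in\Pi_2^p$, with $\emptyset\ne\mathcal L\ne\{0,1\}^*$. There are a TBox $\mathcal T$ and a concept $Q$ such that $\mathcal L$ is polynomial-time equivalent to deciding $(\mathcal T,\mathcal A)\models_{min}Q(o)$ on atomic ABoxes.

We first show that types and ranks can be prescribed at will. A *template* consists of a finite nonempty set $W$ of values, a map $\sigma$ from $W$ onto an initial segment of $\mathbb N$, and relations $U_A\subseteq W$ and $S_r\subseteq W^2$ for finitely many names $A$ and $r$. Its solutions on an atomic ABox are the maps into $W$ that respect these relations. Assertions on other names are ignored. Solutions are ordered by $\sigma$.

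**Lemma 5.2.** For every template and every $W'\subseteq W$, there are $\mathcal T$ and $Q$ such that, for atomic $\mathcal A$, we have $(\mathcal T,\mathcal A)\models_{min}Q(o)$ iff all minimal solutions of the template send $o$ into $W'$.

**Proof.** We hide the values from the ABox by a device of Lutz and Wolter [10]. With new roles $u$ and $u_t$, put $H_t=\exists u_t.\forall u.\bot$ for $t\in W$. Let $Q=\bigsqcup_{t\in W'}H_t$. The TBox says that the $H_t$ partition the domain. It also contains

- $A\sqcap H_t\sqsubseteq\bot$, for $t\notin U_A$;
- $H_t\sqcap\exists r.H_{t'}\sqsubseteq\bot$, for $(t,t')\notin S_r$;
- $\mathbf T(\bigsqcup_{\sigma(t)\ge i}H_t)\sqsubseteq\bigsqcup_{\sigma(t)=i}H_t$, for each $i$ in the range of $\sigma$.

In every model, the values of the individuals form a solution of the template.

Conversely, let $h$ be such a solution. View $\mathcal A$ as an interpretation, and extend it and $h$ by an isolated element of each value. Add one further element $z$, with a $u_{t_0}$-loop for some $t_0\in W$. For every $x\ne z$, add the edges $u(x,z)$ and $u_{h(x)}(x,z)$. Now $z$ is the only instance of $\forall u.\bot$, so each $x\ne z$ satisfies $H_t$ iff $t=h(x)$. Ranking each element by $\sigma$ of its value gives a model.

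A type containing $H_t$ violates exactly the $\mathbf T$-inclusions with $i<\sigma(t)$. As all values are realized, induction shows that its rank is $\sigma(t)$. By Section 3, the preferred models induce exactly the minimal solutions of the template. ■

Next we encode $\mathcal L$ by colourings. A *graph* is a finite structure with vertex labels and kinds of directed edges from a fixed finite signature. A *rule* consists of a finite set of colours, the colours permitted under each label, and the pairs of colours permitted along each kind of edge.

A *system* consists of a rule $\alpha$ with colour set $C$, and a finite nonempty family of rules $\beta_\gamma$, $\gamma\in\Gamma$, with colour sets $C_\gamma\subseteq C\times C'$. A graph is *positive* if it has an $\alpha$-colouring $c$ that extends to no $\beta_\gamma$-colouring $(c,c')$, for any $\gamma$.

**Lemma 5.3.** There is a system for which every graph has an $\alpha$-colouring, and positivity is polynomial-time equivalent to the complement of $\mathcal L$.

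**Proof.** Like Feder and Vardi [20], we place an oblivious computation on a grid and make all other inputs trivial.

*Grids.* There are edges *right* and *up*. With their converses *left* and *down*, they give four directions. The labels are the letters $0,1,\square$, an origin label $O$, and a border label $B_\lambda$ for each direction $\lambda$. Consider these conditions.

- (G1) Each vertex has exactly one letter and at most one $\lambda$-neighbour. It has label $B_\lambda$ iff it has no $\lambda$-neighbour.
- (G2) Each connected component contains an $O$-vertex. There is at most one $O$-vertex, and it has no left or down neighbour.
- (G3) If $x$ has neighbours in perpendicular directions $\lambda$ and $\mu$, then the walks $\lambda\mu$ and $\mu\lambda$ from $x$ exist and end in the same vertex.

A nonempty graph satisfying them is called a *grid*.

A grid is a rectangle. Indeed, the right and up walks from the origin are finite simple paths, of lengths $m$ and $n$, say. By (G3) they extend to an array $x_{ij}$, with $0\le i\le m$ and $0\le j\le n$. Also by (G3), having a $\lambda$-neighbour is preserved by steps perpendicular to $\lambda$. So the sides of the array have no outward neighbours. Hence $i$ and $j$ are the lengths of the maximal left and down walks from $x_{ij}$, and the $x_{ij}$ are distinct. They form a component, which is the whole graph by (G2).

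*The rule $\alpha$.* A first colour consists of an unrestricted bit $y$ and a set of marks:

- $N_\lambda$, forbidden on vertices that have a $\lambda$-neighbour;
- $N_A$ for each label $A$, forbidden under that label;
- $Z$, present at both ends of an edge or at neither, and forbidden under $O$;
- $E$, which is unrestricted.

The empty marking is always legal.

A *pattern* is a finite forest with directed edges, labels and conditions on marks. It *occurs* if it maps homomorphically into the marked graph. We use the following patterns, where two vertices *differ* if the first has mark $E$ and the second does not.

- For (G1): a vertex with two letters; a vertex with $N_0,N_1,N_\square$; a vertex with two differing $\lambda$-neighbours; a vertex with $B_\lambda$ and a $\lambda$-neighbour; a vertex with $N_\lambda$ and $N_{B_\lambda}$.
- For (G2): a vertex with $Z$; two differing $O$-vertices; an $O$-vertex with a left neighbour; an $O$-vertex with a down neighbour.
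- For (G3), with $\lambda,\mu$ perpendicular: a vertex with a $\mu$-neighbour and with a $\lambda$-neighbour marked $N_\mu$; a vertex with walks $\lambda\mu$ and $\mu\lambda$ whose ends differ.

A graph violates (G1)–(G3) iff some pattern occurs under some legal marking.

*The rules $\beta_\gamma$, first part.* An index $\gamma$ selects one tree from each pattern. Root these trees. The second colour has a bit for each label, forced to be 1 under that label, and a bit for each non-root node. A colour *fits* a node if it meets the node's conditions on marks, and has value 1 in the bits of the node's labels and children.

If a node $\nu$ is a $\lambda$-neighbour of its parent, we require the bit of $\nu$ at every vertex that has a $\lambda$-neighbour fitting $\nu$. Colours that fit a root are excluded.

If a selected tree occurs, induction from its leaves forces an excluded colour. If none occurs, the least assignment of bits is legal. Thus this part can be satisfied for some $\gamma$ iff no pattern occurs.

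*The rules $\beta_\gamma$, second part.* Choose a polynomial $\pi$ and a deterministic polynomial-time machine $M$ such that
$$w\notin\mathcal L\iff\exists\bar y\,\forall\bar z\ \ M\text{ accepts }(w,\bar y,\bar z),\qquad \bar y,\bar z\in\{0,1\}^{\pi(|w|)} .$$
We take $M$ to have one tape, whose cells initially hold a letter, a $y$-bit and a $z$-bit. It first walks to the first $\square$, and takes the preceding letters as $w$. By the standard simulation with full sweeps, we may assume that its head movements and halting time depend only on $|w|$. We also assume that it visits the first $\pi(|w|)$ cells, never leaves the left end, and can accept only at its last step.

The second colour additionally holds a letter, which must agree with the letter labels, a bit $z$, and a window of three cell contents. A cell content may carry a state of $M$. We require the following.

- Windows agree on their overlap along right edges.
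- Under $B_{\mathit{left}}$ and $B_{\mathit{right}}$, the corresponding outer entry is a border symbol. The middle entry never is.
- Under $B_{\mathit{down}}$, the middle entry consists of the letter and the bits $y,z$. It carries the initial state if the left entry is the border symbol, and no state otherwise.
- Along an up edge, the upper middle entry is computed from the lower window by $M$. A halted configuration repeats, and a head that leaves the rectangle disappears.
- No middle entry carries the accepting state.

On a grid, the letters and bits of the bottom row determine exactly one table of windows that satisfies the first four requirements. It violates the fifth iff the whole run fits into the grid and accepts. Whether the run fits does not depend on the bits, and is decidable in polynomial time.

*Conclusion.* The empty graph is not positive. Every nonempty graph that is not a grid is positive. A grid is positive iff the run fits and its word $w$ is not in $\mathcal L$. Since $\mathcal L$ is nontrivial, this reduces positivity to the complement of $\mathcal L$. For the converse, map $w$ to a sufficiently large grid with word $w$. ■

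**Proof of Theorem 5.1.** Take the system of Lemma 5.3, and number its first colours $0,\dots,m$. We build a template whose values are pairs. The first component is a *state* in $\Gamma\cup\{\mathit{high}\}$. The second is *idle*, *root*, or a triple $(i,c,c')\in\{1,2\}\times C\times C'$. In a state $\gamma\in\Gamma$, triples must have $(c,c')\in C_\gamma$.

A value with triple $(1,c,c')$ has rank $c$, and one with triple $(2,c,c')$ has rank $m-c$. The value $(\mathit{high},\mathit{root})$ has rank 1. All other values have rank 0.

The template interprets the graph signature, a concept name $\mathit{Root}$, and two roles $\mathit{lock}$ and $\mathit{link}$:

- Every one of its roles requires equal states at both ends.
- $\mathit{Root}$ requires the second component *root*.
- $\mathit{lock}$ requires triples $(1,c,c')$ at its source and $(2,c,c')$ at its target, with the same $c$ and $c'$.
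- If all arguments of a graph label or edge carry triples, their colours must obey $\alpha$. In a state $\gamma\in\Gamma$, they must also obey $\beta_\gamma$.

Apply Lemma 5.2, with $W'$ the values whose state is not *high*. Non-entailment then means that some minimal solution gives $o$ the state *high*. We show that this question is equivalent to positivity.

If an individual has two of the properties of being a lock source, a lock target and a $\mathit{Root}$, there is no solution and the answer is no. Assume otherwise, and consider a connected component of $\mathcal A$ under the roles of the template. Define a graph $G$ whose vertices are the connected components formed by its lock edges. A label or edge holds in $G$ if it is asserted for some members of the vertices concerned.

A solution on this component has a single state. It induces an $\alpha$-colouring $c$ of $G$ and a map $c'$. If the state is $\gamma\in\Gamma$, then $(c,c')$ is a $\beta_\gamma$-colouring. Conversely, all such data come from a *lean* solution, in which every individual without a lock edge or $\mathit{Root}$ assertion is idle. Every solution is $\ge$ the lean solution with the same data.

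In particular, every component has a solution in state *high*. As components are independent, only the component of $o$ matters.

Comparable solutions induce the same $c$, because the two ends of a lock edge have ranks $c$ and $m-c$. If the component contains no $\mathit{Root}$, all lean solutions are minimal and the answer is yes. If it contains a $\mathit{Root}$, a lean solution in state *high* is minimal iff its colouring $c$ extends to no $\beta_\gamma$-colouring. The answer is then yes iff $G$ is positive. This reduces non-entailment to positivity.

Conversely, given a graph, assert its labels and edges, and assert $\mathit{Root}(o)$ for a new $o$. For each vertex $x$, take a new individual $x'$ and assert $\mathit{lock}(x,x')$ and $\mathit{link}(o,x)$. The graph of this ABox is the given one. Lemma 5.3 completes the proof. ■

**Corollary 5.4.** On atomic ABoxes, instance checking is $\Pi_2^p$-complete for some fixed TBox and query. If P ≠ NP, then for some fixed TBox and query it is in coNP, but neither in P nor coNP-complete.

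**Proof.** Apply Theorem 5.1 to a $\Pi_2^p$-complete language, and to the complement of an NP-intermediate language, which exists by Ladner's theorem [21]. ■

## 6 Conclusions and Related Works

We have refined the ExpTime theorem of [1] to a decidable classification of the hardest instance query for each TBox and vocabulary, over ABoxes with anonymous individuals. We have also shown that single queries over atomic ABoxes realize every nontrivial polynomial-time degree in $\Pi_2^p$.

The upper bounds of Theorem 4.2 hold for ordinary ABoxes too. Its general $\Theta_2^p$ and $\Pi_2^p$ lower bounds use anonymous individuals. We leave open whether a trichotomy holds for ordinary ABoxes with each fixed vocabulary. We have not treated $\mathbf T$ in assertions or queries.

Rational closure has been extended to more expressive DLs in [5, 6]. Giordano and Theseider Dupré [7] prove $\Pi_2^p$-completeness for a related minimal semantics of $\mathcal{SROEL}$, with the TBox in the input. Casini and Straccia [8] obtain $\mathrm{AC}^0$ data complexity for DL-Lite. Haldimann, Ortiz and Šimkus [9] study restricted defeasible inclusions in $\mathcal{ALCI}$ with closed predicates, and find hardness for the second level of the polynomial hierarchy as well as a tractable fragment. The second level also arises for circumscribed DLs [26]. A $\Pi_2^p$ worst case was therefore to be expected. The contribution here is the classification of individual TBoxes, together with the universality theorem.

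The study of data complexity for individual TBoxes, and its connection with constraint satisfaction, are due to Lutz and Wolter [10] and to Bienvenu et al. [11]. Failures of dichotomy were known for functional roles [10] and for closed predicates [27]. Theorem 5.1 obtains one from rank minimization alone.

The work closest to Theorem 4.2 concerns minimal inference from constraints. Nordh and Jonsson [22] introduced the algebraic approach to it. Durand, Hermann and Nordh [23] classify the Boolean case. Wrona [24] classifies languages with all unary relations, taking a linear order on the values as part of the input. The last two works obtain the classes P, coNP and $\Pi_2^p$. In rational closure, the TBox fixes the ranks and many types share one. A hard constraint problem can then be only loosely coupled to minimization, which is what free pairs and triggers detect. The resulting class $\Theta_2^p$ is familiar from minimization by cardinality [25]; here it arises from a pointwise order.
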